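# Counters Separate the Cache-Coherent and Distributed Shared Memory Models for Mutual Exclusion

Claude

*Autonomous unpublished manuscript*

We study the number of remote memory references (RMRs) needed for deterministic $N$-process mutual exclusion in asynchronous, crash-free shared memory. The known tight bounds are the same in the invalidation-based cache-coherent (CC) model as in the distributed shared memory (DSM) model. We ask whether this holds for every set of primitives, and show that it does not. Given reads, writes, and increments and decrements that return no value, mutual exclusion costs $O(1)$ RMRs per passage in the DSM model and $\Theta(\log\log N)$ in the CC model. The lower bound makes the usual assumption that caches start empty. It holds even for amortized complexity and with Compare-And-Swap.

We then allow Compare-And-Swap together with any constant number of commutative, associative updates that return no value, addition among them. On words of $w$ bits, where $\log N+2\le w\le N$, the worst-case complexity in the CC model is $\Theta(1+\log(\log N/\log w))$. The separation therefore persists whenever $w=N^{o(1)}$.

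## 1 Introduction

Blocking synchronization algorithms are usually judged by the number of memory accesses that cross the interconnect, called remote memory references (RMRs). In the DSM model, an access is remote if the variable lies outside the memory module of the accessing process. In the CC model, it is remote if the process's cache cannot serve it.

Golab [11] showed that these measures differ, even after amortization, for a problem that he called signaling. He contrasted signaling with mutual exclusion (ME), where each combination of primitives that had been examined gave the same tight bound in both models. That bound is $\Theta(\log N)$ for reads, writes and Compare-And-Swap (CAS). It is $O(1)$ once Fetch-And-Store or Fetch-And-Increment is added.

Is this agreement a property of mutual exclusion, or only of the primitives that happen to have been studied? We show that it is the latter. The models disagree on atomic updates that return nothing, such as a plain increment. Such operations are common in hardware, for example as the store-form atomics of ARM and the reduction instructions of GPUs.

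A counter can tell a process that every contender has finished announcing itself, but it cannot say who the contenders are. In the DSM model this is enough, because the announcements can be placed in one process's module and searched there for free. In the CC model the search costs RMRs.

**Summary of contributions.** We establish the bold entries below, which give worst-case RMRs per passage for deterministic algorithms.

| Primitives besides read and write | DSM | CC |
|---|---|---|
| CAS [4, 18] | $\Theta(\log N)$ | $\Theta(\log N)$ |
| Increment and decrement, with or without CAS | $\mathbf{O(1)}$ | $\mathbf{\Theta(\log\log N)}$ |
| CAS and $O(1)$ commutative, associative updates including addition, on $w$-bit words, $\log N+2\le w\le N$ | $\mathbf{O(1)}$ | $\mathbf{\Theta\big(1+\log\frac{\log N}{\log w}\big)}$ |
| Fetch-And-Store or Fetch-And-Increment [1, 17] | $O(1)$ | $O(1)$ |

In the second row the lower bound also holds for amortized complexity. To our knowledge, these are the first results that separate the DSM model from invalidation-based CC models for ordinary asynchronous ME. They favor the DSM model, whereas the separations in [8, 11] favor the CC model.

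Counters have wait-free implementations from registers [3]. The second row thus also gives a constant-RMR lock in the DSM model built from objects of consensus number one.

The main technical contribution is the lower bound in the third row. The standard method erases processes from a history, but a process that has added to a variable cannot be erased unnoticed. We instead replace groups of processes by other groups that have the same effect on memory.

**Road map.** Sections 2 to 4 cover the model, earlier work and the problem. Section 5 gives the DSM algorithm and Section 6 the CC lower bounds. Section 7 contains the matching CC algorithms and two further consequences. Section 8 discusses what the bounds measure, and Section 9 concludes.

## 2 Model

**Processes and steps.** There are $N$ deterministic, asynchronous processes with IDs $0,\dots,N-1$. They do not crash. A step applies one operation to one shared variable, and a *history* is a sequence of steps from the initial state. Logarithms are binary.

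**Primitives.** The operation $\mathrm{CAS}(v,e,x)$ returns the old value of $v$, and stores $x$ if that value is $e$. An *update* replaces $v$ by $v\oplus a$ for an operand $a$ and returns nothing. We require $\oplus$ to be commutative and associative, as are addition, XOR, AND, OR and maximum. We consider two sets of primitives.

- $\mathcal C$ consists of read, write, CAS, inc and dec. The last two are updates that add $1$ and $-1$.
- $\mathcal U_w$ consists of read, write, CAS and any constant number of updates on $w$-bit words, with arbitrary $w$-bit operands. One of the updates is addition modulo $2^w$.

Any primitive may be applied to any variable. The *type* of a step is the primitive that it uses.

**Remote memory references.** In the DSM model each variable lies in one process's module, and accesses to it by any other process are RMRs.

In the CC model caches are initially empty. A read of $v$ by $p$ is an RMR unless $p$ has accessed $v$ before and no other process has applied a non-read step to $v$ since $p$'s last access. With *write-through* caches, every non-read step is an RMR. With *write-back* caches, a non-read step by $p$ on $v$ is free if $p$ has applied such a step to $v$ before and nobody else has accessed $v$ since. As in [7], a failed CAS counts as a non-read step.

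We prove lower bounds for write-back caches and upper bounds for write-through caches, so our bounds for ME hold for both.

## 3 Related Work

Yang and Anderson [18] solved ME with $O(\log N)$ RMRs using reads and writes, and Attiya, Hendler and Woelfel [4] proved this optimal. CAS does not help, because it can be simulated with constant overhead [12]. Anderson and Kim [1] obtained $O(1)$ RMRs in both models from any fetch-and-$\phi$ primitive whose responses let enough processes order themselves. That approach does not apply to updates, which have no responses. Write-update caches with free failed comparisons also admit $O(1)$ RMRs (see [2, 11]), and we do not consider such caches.

The earlier asynchronous separations concern group mutual exclusion [8] and signaling [11]. The result closest to ours is due to Kim and Anderson [15]. In a *semi-synchronous* system with delay statements, they obtain $O(1)$ RMRs for ME in the DSM model and an $\Omega(\log\log N)$ bound in the CC model. Our counter takes over the role of their delay, which is to wait out other processes, and so removes the timing assumption. Redirecting newcomers and then waiting for earlier arrivals is also the idea behind grace periods in read-copy-update [16].

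Our CC algorithm uses a van Emde Boas tree [9]. Its leaves use addition to set bits of a word, as in the lock of Katzan and Morrison [13].

Our lower bound borrows the square-root case distinction and the use of Turán's theorem from [11, 14]. Like Chan and Woelfel [7], we maintain a family of similar histories. Chan, Giakkoupis and Woelfel [6] used bounded word size to hide processes in a lower bound for *recoverable* ME. Those two proofs crash processes to make them forget what they have seen, which we cannot do.

## 4 Problem specification

A solution consists of procedures Enter and Exit. In a *passage*, a process calls Enter, occupies the critical section (CS), and calls Exit. A history is *fair* if no process stops in the middle of a passage.

**Specification 4.1.**

- *Mutual exclusion:* no two processes are in the CS at once.
- *Deadlock freedom:* in a fair history, whenever a process is in Enter, some process later enters the CS.

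Our algorithms are also *starvation-free*: in a fair history, every passage completes. Our lower bounds need only Specification 4.1 and use at most one passage per process. The *amortized* cost of a finite history is its number of RMRs divided by the number of passages begun.

## 5 Upper bound for DSM model

**Theorem 5.1.** There is a starvation-free ME algorithm using $\mathcal C$, on words of at least $\log N+2$ bits, that incurs $O(1)$ RMRs per passage in the DSM model.

The algorithm serves passages in batches. The first member of a batch is its leader, and the other members put their IDs in a *bag*. A counter $C$ tells the leader when the bag is complete. We describe the bag after the algorithm, since Section 7 reuses the algorithm with a different bag.

Initially $C=\mathit{Side}=0$ and $\mathit{Gate}[0]=\mathit{done}$. The variables $\mathit{Gate}[1]$, $\mathit{Leader}[0]$, $\mathit{Leader}[1]$ and $\mathit{Closer}$ are $\bot$. The flags $\mathit{Go}[p]$ and $\mathit{Drained}[p]$ are false and lie in $p$'s module. Conditions are evaluated from left to right, and only as far as necessary.

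```
Enter, for process p
 1  inc(C)
 2  b := Side
 3  l := CAS(Leader[b], ⊥, p)
 4  if l = ⊥ then l := p else Put(b, l, p)
 5  dec(C)
 6  c := Closer
 7  if c ≠ ⊥ and C = 0 then Drained[c] := true
 8  if l ≠ p or CAS(Gate[b], ⊥, p) = ⊥ then
 9      await Go[p];  Go[p] := false
10  if l = p then
11      Gate[b] := ⊥;  Side := 1 - b
12      Drained[p] := false;  Closer := p
13      if C ≠ 0 then await Drained[p]
14      Closer := ⊥;  Leader[b] := ⊥;  Seal(b, p)

Exit, for process p
15  q := Take(b, l)
16  if q = ⊥ then q := CAS(Gate[1 - b], ⊥, done)
17  if q ≠ ⊥ then Go[q] := true
```

*Epoch* $j$ begins at the $j$th write to $\mathit{Side}$, and epoch $0$ begins with the history. *Batch* $j$ consists of the passages that execute line 2 in epoch $j$. A batch is *released* when one of its members applies the CAS in line 16. Batch $-1$ counts as released from the start.

The bag may assume the following order of calls:

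- Each batch makes Put calls with distinct IDs, possibly concurrently. It then makes one Seal call, followed by Take calls, one at a time, until one returns $\bot$.
- The Put calls of batch $j$ follow the last Take of batch $j-2$.
- The Seal call of batch $j$ follows the last Take of batch $j-1$.

In return, the Take calls of a batch must yield each ID put by that batch exactly once, and then $\bot$. No bag operation may wait.

**Lemma 5.2.** The members of batch $j$ use $b=j\bmod 2$, and the following hold.

1. The first member to execute line 3 is the only leader, and the other members obtain its ID.
2. The leader reaches line 11 only after batch $j-1$ is released. Its write to $\mathit{Side}$ ends epoch $j$.
3. The leader reaches line 14 only after all members have executed line 5.
4. The members enter the CS one at a time, leader first. The batch is released only by the last of them to do so.

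*Proof.* We use induction on the length of the history, so we may assume that no claim has been violated so far. In particular, the bag has been called in the required order, and the values of $\mathit{Side}$ have alternated.

(1) For $j\ge2$, epoch $j$ begins after batch $j-2$ is released. The leader of that batch has reset $\mathit{Leader}[b]$, and by (3) its members had all executed line 3 by then. So $\mathit{Leader}[b]=\bot$ when epoch $j$ begins, as is also true for $j<2$. By (3), the next reset follows every execution of line 3 in batch $j$.

(2) A passage is returned by Take or by the CAS in line 16 at most once, and only if it executes line 9. Hence each write to a $\mathit{Go}$ flag is consumed by the passage for which it was meant.

For $j=0$ the gate holds $\mathit{done}$. For $j\ge1$, $\mathit{Gate}[b]=\bot$ when epoch $j-1$ begins. Only two CAS steps are applied to it before its next reset: that of the leader of batch $j$, and the release of batch $j-1$. If the release comes first, the leader proceeds. Otherwise the leader waits, and the releasing process obtains its ID and wakes it. All earlier leaders have already written $\mathit{Side}$, so this leader's write is the next one.

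(3) The counter equals the number of processes that have executed line 1 but not line 5. All members execute line 1 before epoch $j$ ends. It therefore suffices to show that $C=0$ at some moment between the end of the epoch and line 14. This is clear if the leader $p$ reads $0$ in line 13.

Otherwise, some process $q$ sets $\mathit{Drained}[p]$ after $p$ clears it. If $q$'s line 6 read the value that $p$ wrote in its current passage, then $q$ read $C=0$ after the epoch ended, as required.

Suppose instead that $q$ read the value that $p$ wrote as leader of a batch $i<j$. That read occurred in epoch $i+1$, before $p$ entered the CS in batch $i$. So $q$'s batch is at most $i+1$. Its batch is also at least $j$, because $q$ is still in Enter after the release of batch $j-1$. Thus $q$ belongs to batch $j$, and it executed line 3 while $p$ was still in its earlier passage. By (1), $p$ cannot be the leader of batch $j$, a contradiction.

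(4) A member other than the leader waits until an exiting member takes its ID from the bag. Each exiting member calls Take once. The bag yields all these IDs before it yields $\bot$. ∎

*Proof of Theorem 5.1.* Mutual exclusion follows from parts (2) and (4) of the lemma.

For starvation freedom, we show by induction that in a fair history every nonempty batch is released. Once the preceding batch is released, the leader $p$ reaches line 13. Suppose that it waits there forever. Then nobody enters the CS again, so line 5 is executed only finitely often. Lines 1 to 5 contain no waiting, and $p$ read $C\ne0$. Hence the last decrement follows that read and leaves $C=0$ permanently. The process that performs it reads $\mathit{Closer}=p$ and $C=0$, and sets $\mathit{Drained}[p]$, a contradiction. So $p$ enters the CS, and lines 15 to 17 admit the other members in turn.

Both await loops read local flags. A passage therefore costs $O(1)$ RMRs, plus at most one call each to Put, Seal and Take.

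It remains to implement the bag. The module of each process $l$ holds two Boolean arrays $\mathit{Box}_l[b][0..N-1]$, for $b=0,1$, and space for a linked list.

- Put$(b,l,p)$ sets $\mathit{Box}_l[b][p]$.
- Seal$(b,l)$ scans $\mathit{Box}_l[b]$, clears it, and links the IDs found into the list. It is called by $l$, so it incurs no RMRs.
- Take$(b,l)$ removes and returns the head of $l$'s list, or returns $\bot$ if the list is empty.

Given the order of calls, no array is written by a Put during its scan, and no list is rebuilt before it is exhausted. Put and Take cost $O(1)$ RMRs. ∎

## 6 Lower bound for CC model

**Theorem 6.1.** Let $\mathcal A$ be a deterministic algorithm that satisfies Specification 4.1. The following hold in the write-back CC model.

(a) If $\mathcal A$ uses $\mathcal C$, on words of any size, then some history has amortized cost $\Omega(\log\log N)$.

(b) If $\mathcal A$ uses $\mathcal U_w$ with $2\le w\le N$, then some passage incurs $\Omega(1+\log(\log N/\log w))$ RMRs.

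We use two classical facts. By Turán's theorem, a graph with $n$ vertices and at most $n$ edges has an independent set of size at least $n/3$. By the sunflower lemma of Erdős and Rado [10], any family of more than $L!\,(s-1)^L$ distinct sets of size $L$ contains $s$ sets $K\cup T_1,\dots,K\cup T_s$, where $K,T_1,\dots,T_s$ are pairwise disjoint. The set $K$ is the *core* and the $T_i$ are the *petals*.

### 6.1 Overview of proof

We maintain many histories at once. Each involves the same *fixed* processes together with $m$ *teams*, chosen freely from a large supply. No participant can tell which other teams were chosen. So at most one team can contain a process that is able to enter the CS without a further RMR.

Two difficulties arise. First, an update such as adding one's ID leaves a value that depends on the choice of teams. Before each RMR we therefore form new teams from the petals of a sunflower whose sets all have the same effect on memory. Commutativity lets us substitute the new teams in the part of the history that is already built.

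Second, processes can count their competitors, so all teams may be waiting at the same time. In that case we run the fixed processes until they invalidate a variable that all teams have cached. This can happen only once for each RMR that a team member has already incurred.

Fix an integer $R\ge1$. Let $L=1$ in case (a) and $L=wR$ in case (b). Define
$$m_R=2R,\qquad m_i=Lm_{i+1}+2\quad(0\le i<R),\qquad k=m_0 .$$
Note that $L,R\le k$. We will deduce the theorem from the following lemma.

**Lemma 6.2.** There is a constant $\gamma$, depending only on the number $\tau$ of primitives, with the following property. If $N^{1/9^R}\ge\gamma k^{12}$, then $\mathcal A$ has a history in which at most $k$ processes take steps, each in a single passage, and either

(i) more than $kR$ RMRs occur, or

(ii) at least $2R$ processes incur at least $R$ RMRs each.

Until Lemma 6.2 is proved, we assume that no such history satisfies (i).

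### 6.2 Proof, Part 1: exchanging processes

An *event* records a process, a variable, an operation with its arguments, and a response. A *script* $\Sigma$ is a finite sequence of events in which each process follows its code for a prefix of one passage, given the responses listed. A script is *legal* if these responses are the ones that memory would give, that is, if it is a history. We write $\Sigma|X$ for the subsequence of events by processes in $X$.

The processes of our scripts come from two disjoint sets, the *fixed* set $F$ and the *pool* $P$. A variable is *private* if exactly one process accesses it in $\Sigma$ and that process, its *owner*, is in $P$. All other variables, including those never accessed, are *public*.

**Definition 6.3.** A *round* is a block of consecutive events of one type on one variable, such that:

- it contains exactly one event of each pool process, and its last event belongs to a fixed process;
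- if its type is read or CAS, then all its events have the same response $u$, and none of them would change a variable holding $u$.

Our scripts come with a designated collection of disjoint rounds, and "round" refers to these. A variable is *cached* at a point of $\Sigma$ if a read round on it ends before that point and no non-read event on it lies in between. When no point is mentioned, we mean the end of $\Sigma$.

**Definition 6.4.** A *frame* consists of such a script, a partition of $P$ into $s$ nonempty *teams* of equal size, and an integer $m$ with $2\le m\le s$. A *cast* is the union of $F$ and any $m$ teams. We require the following.

1. Each event of a pool process outside the rounds either accesses a private variable, or reads a variable cached at that point and has the response of the latest read round on it. No read round starts while its variable is cached.
2. For every cast $X$, we have $|X|=k$ and $\Sigma|X$ is legal. Each public variable has the same final value for all casts.
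3. No pool process takes a step after completing Enter.
4. The number of rounds plus the number of variables owned by $p$ is the same for all $p\in P$. This number is the *rank* of the frame.

Deleting a team and its events leaves a frame of the same rank, provided that $m$ teams remain. The variables that it owned become public and have their initial values. The cached variables do not change, since every round contains an event of a fixed process.

A process's first access to a variable is an RMR. By our assumption on (i), the fixed processes of a frame therefore access at most $kR$ distinct variables.

**Lemma 6.5.** If $X$ is a cast of a frame of rank $i$, then each $p\in X\cap P$ incurs at least $i$ RMRs in $\Sigma|X$.

*Proof.* The first access to each variable owned by $p$ is an RMR. It remains to show that $p$'s event $e$ in any round is an RMR. Let $v$ be its variable. We may assume that $p$ has accessed $v$ before.

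Suppose that $e$ is not a read. Every earlier non-read event of $p$ on $v$ lies in a round that ends with an access by a fixed process. So $e$ is an RMR.

Suppose that $e$ is a read, and let $e'$ be $p$'s previous access to $v$. If $e'$ is not a read, then its round ends with a non-read event of a fixed process. If $e'$ is a read, then $v$ was cached at $e'$ or at the end of the round containing $e'$. It is not cached when the round of $e$ starts, so a non-read event on $v$ lies in between. That event is outside the rounds, because every round contains an event of $p$. It therefore belongs to a fixed process. In both cases $e$ is an RMR. ∎

The *signature* of a nonempty set $S\subseteq P$ has one coordinate for each update round. That coordinate is $\bigoplus_{p\in S}a_p$, where $\oplus$ is the round's operation and $a_p$ is $p$'s operand in it.

**Lemma 6.6.** In a frame, let $S,S'\subseteq P$ be nonempty sets with the same signature. They need not be unions of teams. If $\Sigma|(F\cup S)$ is legal, then so is $\Sigma|(F\cup S')$, and the two leave every public variable with the same value.

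*Proof.* Legality can be checked one variable at a time. The events on a private variable are legal because its owner belongs to some cast.

For a public variable $v$, we show by induction along $\Sigma$ that responses are correct and that $v$ has the same value in both scripts at every point outside the rounds.

- An event of a fixed process outside the rounds behaves identically in both.
- A read or CAS round with response $u$ starts with $v=u$ in the legal script, hence in both. Any subset of its events then returns $u$ and leaves $v$ unchanged.
- A write round ends with the same write in both.
- An update round has the same total effect in both, by commutativity, associativity and the equality of signatures.
- A read by a pool process outside the rounds returns the value of an earlier read round, and $v$ has not changed since. ∎

The next lemma restricts the pool to a set that contains at most one process from each team. It also makes the effect of one further update independent of the cast.

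**Lemma 6.7.** Consider a frame of rank $i<R$ with $m=m_i$. Let $Q\subseteq P$ contain at most one process from each team, and suppose that
$$s'=\left\lfloor\frac{|Q|-k}{2L^2}\right\rfloor\ge k .$$
Then there is a frame of rank $i$ with $s'$ teams, parameter $m'=m_{i+1}$, pool $P'\subseteq Q$, fixed set $F'\supseteq F$ and script $\Sigma|(F'\cup P')$, such that:

1. $|F'\cap Q|\ge2$;
2. the cached variables are unchanged, and the variables that were public keep their final values.

If, in addition, we are given an update type $\oplus$ and an operand $a_p$ for each $p\in Q$, then we can ensure that:

3. $\bigoplus_{p\in X\cap Q}a_p$ is the same for all casts $X$ of the new frame.

*Proof.* If operands are given, extend the signature of each subset of $Q$ by the corresponding coordinate. There are at most $R$ coordinates in all. The $L$-element subsets of $Q$ then have at most $2^L$ distinct signatures. In case (b) this holds because $L=wR$. In case (a) they all have the same signature, because the type of an update determines its operand.

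Set aside $k$ elements of $Q$, leaving $n=|Q|-k$. Among the $L$-element subsets of these $n$ elements, at least
$$\binom nL 2^{-L}\ \ge\ \Big(\frac n{2L}\Big)^L\ \ge\ (Ls')^L\ >\ L!\,(s'-1)^L$$
share a signature. They include a sunflower with core $K$ and petals $T_1,\dots,T_{s'}$. The petals are nonempty and of equal size, and they will be the new teams.

Let $T=T_1\cup\dots\cup T_{m'}$. Since $|K\cup T|\le Lm'=m-2$, we can choose a set $B$ of at least two of the elements set aside so that $S=K\cup T\cup B$ has exactly $m$ elements. Let $U$ be the union of the $m$ old teams that meet $S$. Then $F\cup U$ is an old cast, and $U\cap Q=S$. Define
$$F'=F\cup(U\setminus T).$$
This set contains $K\cup B$ and is disjoint from all the petals. In particular, claim 1 holds.

Every new cast arises from $F\cup U$ by replacing petals with other petals, one at a time, so it has $k$ members. Replacing $T_a$ by $T_b$ in a set that contains $K$ preserves the signature, because $K\cup T_a$ and $K\cup T_b$ have the same signature.

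Applied to the extra coordinate of $X\cap Q$, this observation gives claim 3. Applied to the original coordinates of $X\setminus F$, it lets us invoke Lemma 6.6. Thus every new cast is legal and leaves the old public variables with their old final values.

A variable that has just become public was owned by a process that is now fixed or deleted. Its final value is therefore also independent of the cast. Rounds restrict to rounds, the points at which a variable is cached are unchanged, and the remaining pool processes own the same variables as before. This gives claim 2 and the rest of Definition 6.4. ∎

### 6.3 Proof, Part 2: forcing RMRs

**Lemma 6.8.** There is a constant $\gamma=\gamma(\tau)$ with the following property. Given a frame of rank $i<R$ with $m=m_i$ and $s\ge\gamma k^{12}$ teams, there is a frame with at least $s^{1/3}$ teams that has either

(A) rank $i+1$, parameter $m_{i+1}$, and at most one more cached variable, or

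(B) rank $i$, parameter $m_i$, and one fewer cached variable.

*Proof.* We check at the end that enough teams remain at every point.

Call a further step of a pool process $p$ *quiet* if it accesses a variable that $p$ already owns or reads a cached variable. The *quiet run* of $p$ continues $p$ from the end of $\Sigma$ for as long as its next step is quiet and it has not completed Enter. This run is the same for all casts that contain $p$. Quiet runs of different processes do not affect one another, and appending finite prefixes of them preserves the frame.

There are three possibilities for $p$:

- It has completed Enter by the end of its quiet run.
- It is *ready*: the run ends within Enter, before a step that is not quiet. We call this its *pending step*, and the variable of that step its *target*.
- It is *blocked*: the run is infinite.

Since $m\ge2$, any two teams lie in a common cast. By mutual exclusion, at most one team contains a process of the first kind. Delete that team, if there is one.

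**Blocked case.** Suppose that at least half of the remaining teams consist entirely of blocked processes. Delete the other teams. Append steps of the fixed processes in round-robin order, letting each run to the end of its passage. Whenever such a step is about to access a private variable, first delete the owner's team.

Each appended step then accesses a public variable, so it has the same response and effect for all casts and preserves the frame. Each deletion is followed by an access to a variable that no fixed process has accessed before. Hence there are at most $kR$ deletions.

Stop after the first non-read step on a cached variable, which gives (B). If no such step ever occurs, choose a cast whose teams are never deleted. Interleave the steps of the fixed processes fairly with the infinite quiet runs of the pool processes in this cast. The result is legal, because the fixed processes neither access the private variables of this cast nor change a cached variable. It is a fair history in which some process stays in Enter forever while the CS is entered only finitely often. This contradicts deadlock freedom.

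Outside the blocked case, at least half of the remaining teams contain a ready process. Choose one ready process from each such team, and keep those whose pending step has the most frequent type. This leaves $y\ge(s-1)/(2\tau)$ processes. Either at least $\sqrt y$ of them have pairwise distinct targets, or at least $\sqrt y$ have the same target.

**Distinct-targets case.** Among the processes with distinct targets, join $p$ and $q$ if $q$ owns the target of $p$. Each process contributes at most one edge, so there is an independent set $Q$ of size at least $\sqrt y/3$. Apply Lemma 6.7 to $Q$. Then delete every team containing a process whose target has been accessed by a fixed process. The targets are distinct, so at most $kR$ teams are lost.

The target of a remaining pool process $p$ has not been accessed at all. No fixed process has accessed it, so it is not the variable of a round. No other pool process owns it, by independence. Nor does $p$ own it, since its pending step is not quiet.

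Append the quiet run and the pending step of each pool process. Each then owns one more variable, and we have (A).

**Common-target case.** Let $v$ be the common target. If $v$ is private, delete its owner's team, which loses at most one of the chosen processes. Now $v$ is public. Let $u$ be its final value.

If the type is CAS, divide the chosen processes into those whose pending step would change a variable holding $u$ and those whose step would not, and keep the larger class. For any type, we are left with a set $Q$ of size at least $(\sqrt y-1)/2$. Apply Lemma 6.7 to $Q$, supplying the pending operands if the type is an update. Choose distinct $f,g\in F'\cap Q$.

Append the quiet runs of all processes in $Q\cap(F'\cup P')$. Then append their pending steps, with $f$ first and $g$ last. For every cast $X$ the outcome is as follows.

- Reads, and CAS steps that do not change $u$, all return $u$ and leave $v=u$.
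- Among CAS steps that would change $u$, the step of $f$ stores some $u'\ne u$. All later ones expect $u$, so they fail and return $u'$.
- Writes leave the value written by $g$.
- Updates leave $u\oplus\bigoplus_{p\in X\cap Q}a_p$, which is independent of $X$ by claim 3 of Lemma 6.7.

Designate these steps as a round, leaving out the step of $f$ in the second case. If they are reads, then $v$ was not cached, since they are not quiet. Only $v$ can become cached, so we have (A).

**Counting teams.** The blocked case keeps at least $(s-1)/2-kR-1$ teams throughout. In the other two cases $|Q|\ge(\sqrt y-1)/3$, and at least $\lfloor(|Q|-k)/(2L^2)\rfloor-kR$ teams remain. Since $L,R\le k$, both counts are at least $\sqrt s/(ck^2)-3k^2$ for a constant $c=c(\tau)$. If $\gamma$ is large enough and $s\ge\gamma k^{12}$, this is at least $s^{1/3}\ge k$. That justifies every deletion and each use of Lemma 6.7. ∎

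*Proof of Lemma 6.2.* Start with the empty script, no fixed processes, $N$ singleton teams and $m=k$. This is a frame of rank $0$ with no cached variables. Apply Lemma 6.8 repeatedly.

The number of cached variables is never negative, so outcome (B) occurs no more often than outcome (A). Rank $R$ is therefore reached within $2R$ applications. Throughout, there are at least $N^{1/9^R}\ge\gamma k^{12}$ teams. A cast of the final frame contains $2R$ teams, and Lemma 6.5 gives (ii). ∎

*Proof of Theorem 6.1.* (a) Here $k=4R$, so Lemma 6.2 applies for some $R=\Omega(\log\log N)$. Both (i) and (ii) give at least $kR/2$ RMRs in at most $k$ passages.

(b) Here $k\le2R(wR+1)^R$, so $\log(\gamma k^{12})=O(R^2\log w)$. Lemma 6.2 thus applies whenever $9^RR^2\le\varepsilon\log N/\log w$, for a suitable constant $\varepsilon>0$. Both (i) and (ii) give a passage with at least $R$ RMRs. This proves the bound when $\log N/\log w$ exceeds a constant. Otherwise the claim is only $\Omega(1)$, which holds because a first access is an RMR. ∎

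## 7 Additional complexity bounds

### Matching upper bounds for the CC model

**Theorem 7.1.** On words of $w\ge\log N+2$ bits, there are starvation-free ME algorithms for the CC model that incur $O(\log\log N)$ RMRs per passage using $\mathcal C$, and $O(1+\log(\log N/\log w))$ RMRs per passage using $\mathcal U_w$ with $w\le N$.

*Proof.* We use the algorithm of Section 5. Its await loops cost $O(1)$ RMRs in the CC model too, since any write to an awaited flag ends the loop. Only the bag must change.

Let $\beta=1$ for $\mathcal C$ and $\beta=\lfloor\log w\rfloor$ for $\mathcal U_w$. A *tree* for $d$-bit keys has a variable $\mathit{top}$, initially $\bot$. If $d\le\beta$, the tree is a *leaf* and also has a word $\mathit{bits}$, initially $0$. Otherwise, write each key as $(h,x')$, where $h$ has $\lceil d/2\rceil$ bits and $x'$ has $\lfloor d/2\rfloor$ bits. The tree then has a subtree $\mathit{summary}$ for keys $h$, and for each $h$ a subtree $\mathit{cluster}[h]$ for keys $x'$.

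```
Insert(T, x)
    if CAS(T.top, ⊥, x) = ⊥ then return true
    if T is a leaf then add 2^x to T.bits
    else (h, x') := x
         if Insert(T.cluster[h], x') then Insert(T.summary, h)
    return false

Remove(T)
    x := T.top;  if x = ⊥ then return ⊥
    if T is a leaf then
        if T.bits = 0 then T.top := ⊥
        else clear some set bit y of T.bits;  T.top := y
    else h := T.summary.top
        if h = ⊥ then T.top := ⊥
        else T.top := (h, Remove(T.cluster[h]))
             if T.cluster[h].top = ⊥ then Remove(T.summary)
    return x
```

A tree *represents* the empty set if it is in its initial state. It represents a nonempty set $S$ if $\mathit{top}\in S$ and the rest of $S$ is stored as follows. In a leaf, $\mathit{bits}$ is its characteristic vector. Otherwise, $\mathit{cluster}[h]$ represents $\{x':(h,x')\in S\setminus\{\mathit{top}\}\}$, and $\mathit{summary}$ represents the indices of the nonempty clusters.

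Suppose that distinct keys are inserted, possibly concurrently, into an empty tree. Exactly one insertion wins $\mathit{top}$, and the others pass distinct keys to each cluster. Exactly one insertion per nonempty cluster receives true, so the keys passed to the summary are distinct as well. By induction on $d$, the tree represents the inserted set once all insertions finish. When $\beta=1$, at most one insertion at a leaf loses the CAS, so a write can replace the addition.

By a similar induction, Remove running alone returns $\mathit{top}$ and leaves a tree that represents the remaining keys.

If either procedure makes two recursive calls, the first takes $O(1)$ steps: it either wins the CAS or removes the only key of a cluster. Each operation therefore takes $O(1+\log\lceil d/\beta\rceil)$ steps.

The bag consists of two trees with $d=\lceil\log N\rceil$, one for each value of $b$. Put is Insert, Take is Remove, and Seal does nothing. The order of calls ensures that each batch starts with an empty tree and that its removals run alone. ∎

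### Removing CAS

Golab, Hadzilacos, Hendler and Woelfel [12] implement a variable supporting read, write and CAS from reads and writes. The implementation is linearizable, its operations terminate in fair histories, and each costs $O(1)$ RMRs in the CC and DSM models.

In our algorithms for $\mathcal C$, no variable accessed by CAS is ever awaited, incremented or decremented. We can therefore substitute this implementation at constant cost per step. Together with Theorem 6.1(a), this gives the following.

**Corollary 7.2.** With only read, write, inc and dec, and no restriction on word size or space, deterministic ME has RMR complexity $O(1)$ in the DSM model and $\Theta(\log\log N)$ in the CC model. Both bounds hold for worst-case and for amortized complexity.

### Simulating caches

Golab [11] showed that with reads, writes and CAS, the DSM model cannot simulate the CC model with constant amortized overhead. Counters remove this obstacle for write-through caches.

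**Corollary 7.3.** Every algorithm using $\mathcal C$ has a blocking simulation in the DSM model, also using $\mathcal C$ on words of at least $\log N+2$ bits. If $n$ processes participate and the simulated history has $t$ RMRs with write-through caches, then the simulation incurs $O(n+t)$ RMRs.

*Proof.* We run a directory protocol [5] and charge invalidations as in [11, Section 8]. Each variable has a master copy, a lock from Theorem 5.1, and a list of sharers. Each process keeps its own copy, with a validity flag in its module that is initially clear.

A read that finds its flag set returns the process's copy. Any other operation acquires the lock. If it is not a read, it first empties the list and clears the flags of the listed processes. The process then applies the operation to the master, copies the master's value, sets its own flag, joins the list, and releases the lock.

A valid copy always equals the master. We can therefore linearize each operation at its successful flag check or at its access to the master. Starvation freedom ensures that every operation completes in a fair history.

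A read takes the lock only on a first access or after another process has cleared its flag. That process applies its non-read operation before releasing the lock. So every operation linearized under a lock is an RMR of the simulated history. Each such operation, and each of the at most $n$ unfinished ones, costs $O(1)$ RMRs apart from invalidations. Each invalidation is charged to the operation that created the list entry. ∎

Thus, for blocking algorithms with counters, the DSM model is at least as efficient in amortized terms as the write-through CC model, and for ME it is strictly more efficient.

## 8 RMRs and Other Costs

The separation concerns RMRs and should not be read as a prediction of running time. The DSM algorithm uses $O(N^2)$ words, and each leader performs $\Theta(N)$ local steps in Seal. The RMR measure ignores both costs. The gap is also small for realistic $N$ and $w$, and it disappears on machines that provide Fetch-And-Store.

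The result does isolate a capability of each model. A cache lets a process learn of a change without the writer knowing who is watching, which is the source of the separation in [11]. A memory module lets its owner inspect, for free, locations that it has never touched. Our lower bound depends on the absence of this second capability, through the assumptions that caches start empty and that an RMR fetches a single variable.

## 9 Conclusion

The agreement between the CC and DSM bounds for mutual exclusion depends on the primitives. With a counter, deterministic ME costs $O(1)$ RMRs in the DSM model and $\Theta(\log\log N)$ in the CC model. With addition and other commutative, associative updates on $w$-bit words, where $\log N+2\le w\le N$, the worst-case CC complexity is $\Theta(1+\log(\log N/\log w))$.

We proved this last lower bound only for the worst case, and none of our lower bounds covers randomized algorithms or non-commutative updates. It also remains open whether some natural primitive makes ME cheaper with invalidation-based caches than in the DSM model.
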